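# What a Diffusion Model Remembers About Its Starting Point

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a diffusion model forgets a fixed starting point at a horizon that does not grow with the dimension $d$. The data law is arbitrary on $[-1,1]^d$, and the score is exact unless stated otherwise.

For moments of a fixed order $k$, averaged over tuples spread across the coordinates, we prove two-sided non-asymptotic bounds. All starts of the natural norm are forgotten if and only if these moments concentrate exponentially. Noised data points are forgotten on average if and only if no summary of $o(d)$ nats predicts these moments. The analogous criteria are exact for normalized $W_1$, provided the guarantee must survive the addition of a small fraction of extra coordinates.

If $R$ nats predict a constant amount of the order-$k$ moments, then no noised input, white noise included, has small expected $W_1$ error before the Ornstein–Uhlenbeck horizon $\frac1{2k}\log(d/R)-O(1)$. An example attains this threshold. For finite-valued stationary fields, the part of a noised data point that survives in patch moments at long horizons is exactly its zero-entropy (Pinsker) factor.

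## 1 Introduction

A score-based diffusion model generates data by reversing a Gaussian noising process [Ho et al., 2020; Song et al., 2021]. The reversal begins at a finite horizon $T$, where some signal remains. This residue ties global properties such as brightness to the initial noise [Lin et al., 2024], and schedules must shift toward higher noise as the resolution grows [Hoogeboom et al., 2023]. SDEdit [Meng et al., 2022] uses the same effect deliberately.

Nguyen and Lauw [2026] study the output law from one fixed start. They bound its $W_1$ distance to the data under a Poincaré inequality, and they give a certificate that two starts produce different laws. They leave open whether the Poincaré inequality can be replaced. They also note that failure of the certificate does not show that the start has been erased.

**The dimension gap.** In a fixed dimension, bounded data forget every start as $T\to\infty$. The difficulty is how the required horizon depends on $d$. Functional inequalities and contraction give sufficient conditions, but they do not identify the property of the data that is responsible.

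**What we call forgetting.** A family of starts is *forgotten* if a horizon independent of $d$ makes the per-coordinate error as small as desired. We address two questions.

1. **Plausibility.** For which data are the starts forgotten?
2. **Diversity.** When they are not, which features does the start decide, and up to what horizon?

### 1.1 Contributions

- **Necessary and sufficient conditions for fixed-order moments** (Theorem 1). For any bounded data, the long-horizon error of the worst admissible start equals the largest effect of a change of measure costing $o(d)$ nats. The error of a typical noised data point equals the largest effect of a summary of $o(d)$ nats.
- **The replacement for the Poincaré inequality in $W_1$** (Theorem 2). Concentration of Lipschitz functions suffices for all admissible starts. It is also necessary if the guarantee must tolerate a small fraction of appended coordinates.
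- **A lower bound for every noised input** (Theorem 3). Compressible moments force an expected $W_1$ error for white noise and for noised out-of-distribution inputs alike. The resulting horizon is sharp up to an additive constant.
- **Identification of what survives** (Theorem 4). For finite-valued stationary fields and noised data points, the per-start patch moments converge to conditional expectations given the Pinsker factor.

**Scope.** Theorem 1(a) allows an inexact sampler whose relative entropy error is proportional to $d$. The other results concern the exact, unguided reverse SDE. For $W_1$ without appended coordinates we obtain necessary conditions and sufficient conditions, which do not coincide (Proposition 1).

## 2 Related Work

**Convergence theory.** De Bortoli [2022] bounds initialization error by coupling. Strasman et al. [2026] prove Harris-type forgetting under dissipativity, with dimension-dependent constants. Eldan and Shamir [2020] bound transport between tilts of a hypercube measure when all tilts have bounded covariance. Like Nguyen and Lauw [2026], these works give sufficient conditions. Giapitzakis et al. [2026] give statistic-specific bounds on the effect of score error, which are close in spirit to Lemma 2.

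**Critical windows.** Biroli et al. [2024] and Li and Chen [2024] locate the times at which a class or mixture component is decided. Our bounds assume no mixture structure and allow exponentially many classes.

**Information and ergodic theory.** Pinsker and Prelov [1997] proved error-free filtering of zero-entropy processes. Pinsker, Prelov and Verdú [1995] analyzed weak signals with completely positive entropy. These are the closest precedents for Theorem 4(a), which treats the two parts together, for all patch moments on $\mathbb Z^D$. The second criterion in Theorem 2 is a form of Thouvenot's extremality, whose equivalence with the Bernoulli property is classical [Ornstein and Weiss, 1987; Austin, 2018].

**Tools.** We use the transport inequalities of Marton [1986] and Talagrand [1996], and Hermite estimators of moments as in Wu and Yang [2020]. Bounding an adaptively chosen test by mutual information follows Russo and Zou [2016]. The proof of Theorem 3 draws on the idea that Gaussian tilts fix low-complexity structure [Eldan, 2018].

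## 3 Setting and Preliminaries

**Forward and reverse processes.** The forward kernel at time $T$ is $\mathcal N(\mathfrak m_Tu,\mathfrak s_T^2I_d)$. Put $\varepsilon=\mathfrak m_T/\mathfrak s_T$ and rescale the start $x$ to $y=x/\mathfrak s_T$. For the Ornstein–Uhlenbeck (OU) process, $\varepsilon^{-2}=e^{2T}-1$. The exact reverse SDE, run to time zero, outputs the posterior

$$q^y(\mathrm du)\ \propto\ \exp\!\big(\varepsilon\langle y,u\rangle-\varepsilon^2\|u\|^2/2\big)\,q(\mathrm du).\tag{1}$$

We write $p(f)=\int f\,\mathrm dp$, and $G$ is a standard Gaussian vector.

**Key starts.**

- A fixed start is *admissible* if $\|y\|\le3\sqrt d$.
- A *noised start* is $Y=B+G$, with $B$ arbitrary and independent of $G$. This includes SDEdit from any input and the OU white-noise prior, for which $Y\sim\mathcal N(0,(1+\varepsilon^2)I_d)$.
- The *matched start* is the noised data point $Y=\varepsilon X+G$, with $X\sim q$.

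**Distances.** Let $\mathsf W=W_1/\sqrt d$, with Euclidean cost. A *design* is a random tuple $S=(i_1,\dots,i_k)\in[d]^k$, with repetitions allowed. For example, $S$ may be a randomly placed patch. With $u_S=u_{i_1}\cdots u_{i_k}$, the moment discrepancy is

$$\mathsf M(p,q)=\mathbb E_S\,|p(u_S)-q(u_S)|.$$

**Assumptions** (in force throughout).

| # | Name | Formal statement |
|---|---|---|
| 1 | Bounded data | $q$ is a probability law on $[-1,1]^d$ |
| 2 | Noise level | $0<\varepsilon\le1$ |
| 3 | Spread design | $\Pr(i_j=i)\le\Delta/d$ for all $i,j$ |

Positive constants $c,C$ depend only on $(k,\Delta)$ unless stated otherwise. A *test* is a function $F_a(u)=\mathbb E_S[a_Su_S]$ with $|a_S|\le1$. Thus $\mathsf M(p,q)=\max_a\{p(F_a)-q(F_a)\}$. Tests are $k\Delta/\sqrt d$-Lipschitz on the cube, so

$$\mathsf M\le k\Delta\,\mathsf W.\tag{2}$$

Both distances are convex in each argument and are at most $2$.

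**Definition 1 (Profiles of the data).** *For $\rho\in\{\mathsf M,\mathsf W\}$, the rare-event and compression profiles are*

$$\mathcal R^\rho_q(\delta)=\sup\{\rho(p,q):\ \mathrm{KL}(p\|q)\le\delta d\},$$

$$\mathcal C^\rho_q(\delta)=\sup\{\mathbb E\,\rho(\mathrm{law}(X\mid U),q):\ X\sim q,\ I(X;U)\le\delta d\}.$$

Neither profile refers to a diffusion.

For a sequence of laws $q_n$ with $d_n\to\infty$ and fixed $(k,\Delta)$, write

$$\operatorname{Lim}e=\lim_{t\downarrow0}\,\limsup_{n\to\infty}e_n(t).$$

Here $t=\varepsilon$ for an error and $t=\delta$ for a profile. Starts are *forgotten* when the $\operatorname{Lim}$ of their error is zero.

## 4 Plausibility via Transport

### 4.1 Statement

**Theorem 1 (Two-sided plausibility bounds).** *Let $\delta\ge0$.*

*(a) Let $\mathcal H^y$ be any Markov kernel with $\mathrm{KL}(\mathcal H^y\|q^y)\le\kappa d$ for all admissible $y$. Then*

$$\boxed{\mathcal R^{\mathsf M}_q(\delta)-\frac{C\sqrt{\delta+\kappa}}{\varepsilon^k}-2e^{-d/2}\ \le\ \sup_{\|y\|\le3\sqrt d}\mathsf M(\mathcal H^y,q)\ \le\ \mathcal R^{\mathsf M}_q(7\varepsilon+\kappa)}$$

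*(b) For the matched start,*

$$\boxed{\mathcal C^{\mathsf M}_q(\delta)-\frac{C\sqrt\delta}{\varepsilon^k}\ \le\ \mathbb E\,\mathsf M(q^Y,q)\ \le\ \mathcal C^{\mathsf M}_q(\varepsilon^2/2)}$$

*Both upper bounds also hold with $\mathsf W$ in place of $\mathsf M$.*

**Corollary 1 (Exact long-horizon errors).** *For admissible and matched starts respectively,*

$$\operatorname{Lim}\sup_y\mathsf M(q^y,q)=\operatorname{Lim}\mathcal R^{\mathsf M}_q,\qquad \operatorname{Lim}\mathbb E\,\mathsf M(q^Y,q)=\operatorname{Lim}\mathcal C^{\mathsf M}_q.$$

*The first quantity is zero if and only if, for each $r>0$, there is $c_r>0$ such that for all large $n$ and all tests $F$,*

$$q_n\{F-q_n(F)\ge r\}\le e^{-c_rd_n}.\tag{3}$$

To state the $W_1$ version, fix $\eta\in(0,1]$. An *$\eta$-extension* of $q$ is a law $\tilde q$ on $[-1,1]^{d+\lceil\eta d\rceil}$ whose first $d$ coordinates have law $q$. The extra coordinates could be a caption strip or an auxiliary channel. Let $\tilde q^y_\circ$ be the marginal of $\tilde q^y$ on the first $d$ coordinates.

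**Theorem 2 (Plausibility in $W_1$).** *For every fixed $\eta\in(0,1]$, with suprema over $\eta$-extensions and with starts admissible or matched for $\tilde q$,*

$$\operatorname{Lim}\sup_{\tilde q,\,y}\mathsf W(\tilde q^y_\circ,q)=\operatorname{Lim}\mathcal R^{\mathsf W}_q,\qquad \operatorname{Lim}\sup_{\tilde q}\mathbb E\,\mathsf W(\tilde q^Y_\circ,q)=\operatorname{Lim}\mathcal C^{\mathsf W}_q.$$

*The first quantity is zero if and only if (3) holds for all $d^{-1/2}$-Lipschitz functions $F$.*

The extensions cannot be dropped from the second identity, and the moment criteria do not imply plausibility in $W_1$.

**Proposition 1.** *(i) There are laws with $\operatorname{Lim}\mathcal R^{\mathsf M}_q=0$ for every spread design of fixed order, whose matched starts are not forgotten in $\mathsf W$. (ii) There are laws with $\operatorname{Lim}\mathcal C^{\mathsf W}_q>0$ whose matched starts are forgotten in $\mathsf W$.*

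### 4.2 Proof sketch

Full proofs are in Appendices A, B and E. The upper bounds only count the information in a start. The lower bounds show that starts can reproduce the effect of any sufficiently cheap change of measure.

**Step 1. Noise another law.** Suppose $\mathrm{KL}(p\|q)\le\delta d$. Noise a sample of $p$ to obtain $Y$, and denoise it with the model for $q$ to obtain $X$.

**Step 2. Read the entropy in the other order.** The pair $(X,Y)$ is within $\delta d$ nats of a true forward pair. By Talagrand's inequality, $Y$ is within $\sqrt{2\delta d}$ of a fresh noising of the *output* $X$.

**Step 3. Deconvolve.** Hermite polynomials recover order-$k$ moments from a noised sample at cost $\varepsilon^{-k}$. The output therefore has nearly the moments of $p$.

**Step 4. Expose a Lipschitz feature.** For Theorem 2, the extra coordinates carry the value of a Lipschitz function, or an encoded index of one.

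## 5 Diversity

The lower bounds above use starts built from the data. A white-noise start can be far from every such start in relative entropy, and it needs a different argument.

### 5.1 Statement

**Theorem 3 (Every noised start decides the compressible features).** *For any two laws $q,\mu$ on $[-1,1]^d$, any noised start $Y$ and any $\delta>0$,*

$$\boxed{\mathbb E\,\mathsf W(q^Y,\mu)\ \ge\ c\,\mathcal C^{\mathsf M}_\mu(\delta)-C\varepsilon^{-k}\sqrt\delta}$$

Taking $\mu=q$ gives a floor on the plausibility error. Since $q$ is arbitrary, using the exact score of some other bounded law does not remove this floor.

Taking $\mu=\mathbb E\,q^Y$, the overall output law, gives a diversity bound. By convexity, the right side then bounds $\mathbb E\,\mathsf W(q^Y,q^{Y'})$ from below, where $Y'$ is an independent copy of $Y$.

For stationary data the compressible features have an exact description. Let $(X_v)_{v\in\mathbb Z^D}$ be stationary, with values in a finite subset of $[-1,1]$. Let $q_n$ be its law on $\Lambda_n=\{1,\dots,n\}^D$, and let $\tau_v$ denote the shift.

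The *Pinsker σ-algebra* $\Pi$ consists of the events $E$ for which $(1_E\circ\tau_v)_{v\in\Lambda_n}$ has entropy $o(n^D)$. It contains, for example, the ergodic component and the phase of a periodic pattern.

Fix offsets $o_1,\dots,o_k$ and put $f_v=\prod_jX_{v+o_j}$. The *patch design* draws $v$ uniformly from the positions where the patch fits in $\Lambda_n$. It has $\Delta\le2$ for large $n$.

**Theorem 4 (Stationary data).**

*(a) For $Y=\varepsilon X_{\Lambda_n}+G$ and every patch,*

$$\boxed{\lim_{\varepsilon\downarrow0}\ \lim_{n\to\infty}\ \mathbb E_v\,\mathbb E\,\big|q_n^Y(f_v)-\mathbb E[f_v\mid\Pi]\big|=0}$$

*Hence matched starts are forgotten in all patch moments if and only if $\Pi$ is trivial.*

*(b) If $\Pi$ is nontrivial, there is $c_X>0$ such that $\liminf_n\mathbb E\,\mathsf W(q_n^Y,q_n)\ge c_X$ for every fixed $\varepsilon$ and every sequence of noised starts.*

*(c) Fix $\eta\in(0,1]$. Matched starts are forgotten in $\mathsf W$, uniformly over $\eta$-extensions, if and only if $X$ is a factor of i.i.d., that is, a measurable shift-equivariant function of an i.i.d. field.*

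### 5.2 Proof sketch

Full proofs are in Appendices C and D.

**Step 1. Make compressibility a Lipschitz property.** Let $h(u)$ be the best value of a centered test at $u$, with a penalty on the information used to choose the test. Compressibility makes $\mu(h)$ large. If $q^Y$ is close to $\mu$, then $h$ is also large on the output.

**Step 2. Integrate by parts.** Derivatives of $y\mapsto q^y$ are given by Wick polynomials of $q^y$, which are close to those of $\mu$. A large test value on the output therefore forces a large Hermite statistic of the noise $G$.

**Step 3. Bound that statistic.** A test chosen with little information cannot find such a statistic in Gaussian noise. This proves Theorem 3.

**Step 4. Pass to infinite volume.** An event visible at every positive signal-to-noise ratio has zero entropy rate. Conversely, the argument of Section 4.2 preserves correlation with every zero-entropy event. Together these identify the limit in Theorem 4(a).

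### 5.3 Three regimes and the threshold horizon

Markov's inequality gives $\mathcal C^{\mathsf M}_q(\delta)\le\mathcal R^{\mathsf M}_q(\sqrt\delta)+2\sqrt\delta$. For a given sequence of designs, exactly one of three cases therefore holds.

- *Forgetful* ($\operatorname{Lim}\mathcal R^{\mathsf M}_q=0$). All admissible starts are forgotten in $\mathsf M$.
- *Steerable* ($\operatorname{Lim}\mathcal C^{\mathsf M}_q=0<\operatorname{Lim}\mathcal R^{\mathsf M}_q$). Matched starts are forgotten in $\mathsf M$, but chosen starts change the output at every fixed horizon.
- *Persistent* ($\operatorname{Lim}\mathcal C^{\mathsf M}_q>0$). No family of noised starts is forgotten in $\mathsf W$.

The planar Ising model realizes all three (Appendix E). It is forgetful at and above the critical temperature. Below that temperature, its plus phase is steerable and the even mixture of its two phases is persistent.

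**The threshold horizon.** Suppose $R$ nats move the order-$k$ moments by $r$, in the sense that $\mathcal C^{\mathsf M}_q(R/d)\ge r$. By Theorem 3, every noised start has expected $\mathsf W$ error at least $cr$ whenever the OU horizon satisfies

$$\tfrac12\log2\ \le\ T\ \le\ \frac1{2k}\log\frac{r^2d}{R}-C.\tag{4}$$

For $k=1$ and fixed $r,R$, the terminal signal-to-noise ratio must thus be $O(1/d)$. This is the scaling of the resolution shift used by Hoogeboom et al. [2023]. The threshold (4) is sharp for every $k$.

**Proposition 2.** *For positive integers $k,R,N$ and $d=kRN$, there are a law $q$ and a design with $\Delta=k$ such that $\mathcal C^{\mathsf M}_q(R/d)\ge1$, while the white-noise start satisfies*

$$\mathbb E\,\mathsf W(q^Y,q)\le C\big(\varepsilon+\varepsilon^k\sqrt{d/R}\big)^{1/2}.$$

## 6 Discussion

**Editing and measurements.** Lemma 2 applies to any input law $p$ with $\mathrm{KL}(p\|q)=o(d)$. At a fixed horizon, SDEdit preserves its fixed-order moments as $d\to\infty$, even if $p$ is supported on an event of probability $e^{-\sqrt d}$ under the model. The same holds when $p$ is a posterior given a measurement and has relative entropy $o(d)$. This shows that suitable starts exist for the unguided sampler. It gives no efficient way to find them.

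**Open cases.** We have no exact criterion for plain $W_1$ or for white-noise starts. For white noise, the concentration condition of Theorem 2 is sufficient and incompressibility of moments is necessary. We have not extended Theorem 3 to learned scores.

**Conclusion.** For bounded data and fixed-order moments, the long-horizon influence of a start is determined by rare events and short summaries of the data. No smoothness of the score or contraction of the dynamics is required.

## A Full Proof of Theorem 1

We use three standard inequalities.

- **Talagrand:** $W_2^2(p,\mathcal N(v,I))\le2\,\mathrm{KL}(p\|\mathcal N(v,I))$.
- **Marton:** if $\pi$ is a product of $m$ laws, then $p$ and $\pi$ can be coupled with at most $\sqrt{m\,\mathrm{KL}(p\|\pi)/2}$ disagreeing coordinates in expectation.
- **Data processing for an event $E$:**

$$p(E)\le\frac{\mathrm{KL}(p\|q)+\log2}{\log(1/q(E))}.\tag{5}$$

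### A.1 Lemmas

For $J\subseteq[k]$, let $S_J=(i_j)_{j\in J}$ and

$$\mathrm{He}_{S_J}(y)=\Big(\prod_{j\in J}\partial_{t_{i_j}}\Big)e^{\langle t,y\rangle-\|t\|^2/2}\Big|_{t=0}.$$

Differentiating $\mathbb E\,e^{\langle t,v+G\rangle-\|t\|^2/2}=e^{\langle t,v\rangle}$ gives

$$\mathbb E\,\mathrm{He}_{S_J}(v+G)=v_{S_J}.\tag{6}$$

**Lemma 1 (Hermite comparison).** *Suppose every coordinate of $Y$ and $Y'$ has $2k$-th moment at most $\mathbb E(1+|G_1|)^{2k}$. Then, for every $J$ and every coupling,*

$$\mathbb E_S\,\mathbb E\,|\mathrm{He}_{S_J}(Y)-\mathrm{He}_{S_J}(Y')|\le C\big(\mathbb E\|Y-Y'\|^2/d\big)^{1/2}.$$

*Proof.* The polynomial has degree at most $k$ and coefficients bounded in terms of $k$. The difference is therefore at most

$$C\Big(1+\sum_j(|Y_{i_j}|+|Y'_{i_j}|)\Big)^{k-1}\sum_j|Y_{i_j}-Y'_{i_j}|.$$

Apply Cauchy–Schwarz. The first factor has bounded second moment. For the second, Assumption 3 gives $\mathbb E_S|Y_{i_j}-Y'_{i_j}|^2\le\Delta\|Y-Y'\|^2/d$. ∎

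**Lemma 2 (Moments survive a round trip).** *Let $p$ be a law on the cube, and suppose $\mathrm{KL}(\mathcal H^y\|q^y)\le\kappa d$ for all $y$. Draw $X^*\sim p$, then $Y=\varepsilon X^*+G$, then $X\sim\mathcal H^Y$. The law $p'$ of $X$ satisfies*

$$\mathsf M(p,p')\le C\varepsilon^{-k}\sqrt{\mathrm{KL}(p\|q)/d+\kappa}.$$

*Proof.* Let $P$ be the law of $(X,Y)$. Let $Q$ be the law of $(X_0,\varepsilon X_0+G)$ with $X_0\sim q$. Conditioning on $Y$ and using data processing,

$$\mathrm{KL}(P\|Q)=\mathrm{KL}(P_Y\|Q_Y)+\mathbb E\,\mathrm{KL}(\mathcal H^Y\|q^Y)\le\mathrm{KL}(p\|q)+\kappa d=:K.$$

Conditioning on $X$ instead gives

$$\mathbb E\,\mathrm{KL}\big(P_{Y|X}\,\|\,\mathcal N(\varepsilon X,I)\big)\le K.$$

Apply Talagrand's inequality conditionally on $X$. It yields $Y'$ with $Y'\mid X\sim\mathcal N(\varepsilon X,I)$ and $\mathbb E\|Y-Y'\|^2\le2K$. By (6),

$$\mathbb E\,\mathrm{He}_S(Y)=\varepsilon^kp(u_S),\qquad\mathbb E\,\mathrm{He}_S(Y')=\varepsilon^kp'(u_S).$$

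Each of $Y,Y'$ is a point of the cube plus a standard Gaussian, so Lemma 1 applies. ∎

### A.2 Proof of Theorem 1 and Corollary 1

**(a)** For admissible $y$, the exponent in (1) varies by at most $2\varepsilon\|y\|\sqrt d+\varepsilon^2d/2\le7\varepsilon d$ over the cube. Hence $\log(\mathrm dq^y/\mathrm dq)\le7\varepsilon d$, and $\mathrm{KL}(\mathcal H^y\|q)\le(\kappa+7\varepsilon)d$. This gives the upper bound in both distances.

For the lower bound, redefine $\mathcal H^y=q^y$ at inadmissible $y$. Take $p$ with $\mathrm{KL}(p\|q)\le\delta d$. Lemma 2 and convexity give

$$\mathsf M(p,q)\le C\varepsilon^{-k}\sqrt{\mathrm{KL}(p\|q)/d+\kappa}+\mathbb E\,\mathsf M(\mathcal H^Y,q).\tag{7}$$

Here $Y$ is admissible unless $\|G\|>2\sqrt d$, which has probability at most $e^{-d/2}$. Take the supremum over $p$.

**(b)** We have

$$I(X;Y)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(\varepsilon X,I)\|\mathcal N(0,I)\big)\le\varepsilon^2d/2.$$

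Choosing $U=Y$ gives the upper bound in both distances. For the lower bound, apply (7) with $\kappa=0$ and $p=\mathrm{law}(X\mid U)$. Average over $U$, using $\mathbb E\,\mathrm{KL}(p\|q)=I(X;U)$ and Jensen's inequality. ∎

**Corollary 1.** In the lower bounds, fix $\varepsilon$, let $n\to\infty$, and then let $\delta\downarrow0$. In the upper bounds, let $n\to\infty$ and then $\varepsilon\downarrow0$. This proves both identities.

If $\mathcal R^{\mathsf M}_q(\delta)<r$, then $E=\{F-q(F)\ge r\}$ has $q(E)<e^{-\delta d}$. Otherwise $p=q(\cdot\mid E)$ would contradict the definition of the profile. Conversely, (3) and (5) give

$$\mathcal R^{\mathsf M}_q(\delta)\le r+\frac{2(\delta d+\log2)}{c_rd}.$$

The same argument applies to $\mathsf W$ and $d^{-1/2}$-Lipschitz functions, by Kantorovich duality. ∎

## B Full Proof of Theorem 2

Put $m=\lceil\eta d\rceil\le d$. The estimates of Appendix A, in dimension $d+m$, bound the two errors by $\mathcal R^{\mathsf W}_q(14\varepsilon)$ and $\mathcal C^{\mathsf W}_q(\varepsilon^2)$. It remains to prove the lower bounds.

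Let $\mathcal L$ be the compact class of $d^{-1/2}$-Lipschitz functions $\phi$ on the cube with $q(\phi)=0$. These satisfy $|\phi|\le2$.

**All starts.** Let $\mathrm{KL}(p\|q)\le\delta d$, and choose $\phi\in\mathcal L$ with $p(\phi)=\mathsf W(p,q)$. Append $m$ copies of $\phi(u)/2$ to $u$, obtaining $\tilde u$. Take the start that is $0$ on the first $d$ coordinates and $1$ on the others. Then $\tilde q^y_\circ\propto e^Vq$, where

$$V(u)=\varepsilon m\phi(u)/2-\varepsilon^2\|\tilde u\|^2/2.$$

The Gibbs variational principle gives $\tilde q^y_\circ(V)\ge\log q(e^V)\ge p(V)-\delta d$. Since $0\le\|\tilde u\|^2\le2d$,

$$\mathsf W(\tilde q^y_\circ,q)\ge\tilde q^y_\circ(\phi)\ge\mathsf W(p,q)-\frac{2\varepsilon}\eta-\frac{2\delta}{\eta\varepsilon}.$$

Take the supremum over $p$, and then the limits in $n,\delta,\varepsilon$, in that order.

**Matched starts.** Let $I(X;U)\le\delta d$. Choose $\phi_U\in\mathcal L$ measurably so that

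$$\mathbb E\,\phi_U(X)=\mathbb E\,\mathsf W(\mathrm{law}(X\mid U),q)=:v.$$

*(i) Reduction to finitely many functions.* Let $\nu$ be the law of $U$, and let $\nu_x$ be its law given $X=x$. Draw $U_1,\dots,U_N$ independently from $\nu$, where $N=\lfloor e^{\varepsilon^2m/16}\rfloor-1$ and $d$ is large. For $E=\{z:\phi_z(x)>t\}$,

$$\Pr(\text{some }U_j\in E)\ge\nu_x(E)-\frac{2(\mathrm{KL}(\nu_x\|\nu)+\log2)}{\log N}-e^{-\sqrt N}.$$

Indeed, if $\nu(E)\le N^{-1/2}$, the right side is negative by (5). Otherwise the left side is at least $1-e^{-\sqrt N}$.

Integrate over $t\in[0,2]$ and $x\sim q$, and fix a favorable draw. We obtain $\phi_0=0$ and $\phi_1,\dots,\phi_N\in\mathcal L$ with

$$\mathbb E\max_j\phi_j(X)\ge v-\frac{4(\delta d+\log2)}{\log N}-2e^{-\sqrt N}.$$

*(ii) Encoding the index.* A greedy construction gives at least $e^{m/8}\ge N+1$ words in $\{\pm1\}^m$ at pairwise Hamming distance at least $m/4$. Append to $X$ the word of a maximizing index.

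Let $\hat\jmath(Y)$ be the nearest-neighbor decoder applied to the last $m$ coordinates of the matched start. Its error probability is at most $Ne^{-\varepsilon^2m/8}\le e^{-\varepsilon^2m/16}$. Therefore

$$\mathbb E\,\mathsf W(\tilde q^Y_\circ,q)\ge\mathbb E\,\phi_{\hat\jmath(Y)}(X)\ge v-\frac{64\delta}{\eta\varepsilon^2}-o(1)$$

as $d\to\infty$, uniformly in $U$. Take the same limits as before. The equivalence with (3) was proved in Appendix A.2. ∎

## C Full Proof of Theorem 3

By conditioning, assume that $B$ is deterministic. Put $w=\mathbb E\,\mathsf W(q^Y,\mu)$, and draw $X\sim q^Y$ given $Y$.

**(i) Wick polynomials.** For a law $p$ on the cube and $J\subseteq[k]$, define

$$V^p_{S,J}(u)=\Big(\prod_{j\in J}\partial_{t_j}\Big)\frac{\exp(\sum_jt_ju_{i_j})}{\int\exp(\sum_jt_jz_{i_j})\,p(\mathrm dz)}\bigg|_{t=0}.$$

This is a fixed polynomial in the variables $u_{i_j}$ and the moments $p(u_{S_K})$, $K\subseteq J$. Also $V^p_{S,\emptyset}=1$. Set

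$$P^p_S(u)=\sum_{J\ne\emptyset}\mu(u_{S_{J^c}})\,V^p_{S,J}(u).$$

Apply Leibniz's rule to the ratio times its denominator, with $p=\mu$. This gives

$$P^\mu_S(u)=u_S-\mu(u_S).$$

All the variables and moments lie in $[-1,1]$, where the polynomials are Lipschitz. Applying (2) to each sub-tuple yields

$$\mathbb E_S\sup_u|P^p_S(u)-P^\mu_S(u)|\le C\sum_K\mathbb E_S|p(u_{S_K})-\mu(u_{S_K})|\le C\,\mathsf W(p,\mu).\tag{8}$$

**(ii) Integration by parts.** Shifting $y$ by $\sum_jt_je_{i_j}$ tilts $q^y$ by $\exp(\varepsilon\sum_jt_ju_{i_j})$. Hence, for bounded measurable $f$,

$$\Big(\prod_{j\in J}\partial_{y_{i_j}}\Big)q^y(f)=\varepsilon^{|J|}\,q^y\big(fV^{q^y}_{S,J}\big).$$

These derivatives are bounded. Gaussian integration by parts therefore gives

$$\mathbb E\big[f(X)P_S^{q^Y}(X)\big]=\mathbb E\big[f(X)L_S(G)\big],\tag{9}$$

where

$$L_S=\sum_{J\ne\emptyset}\mu(u_{S_{J^c}})\,\varepsilon^{-|J|}\,\mathrm{He}_{S_J}.$$

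By (6), $\mathbb E\,L_S(G)=0$.

**(iii) A Lipschitz witness.** Let $X_0\sim\mu$ and $I(X_0;U)\le\delta d$. Write $\bar F_a=F_a-\mu(F_a)$. Choose a sign pattern $A_0=A_0(U)$ with

$$\mathbb E\,\bar F_{A_0}(X_0)=\mathbb E\,\mathsf M(\mathrm{law}(X_0\mid U),\mu)=:v.$$

Let $\nu$ be the law of $A_0$, which has finite support. For $\lambda>0$, define

$$h(u)=\max_{\nu'}\Big\{\int\bar F_a(u)\,\nu'(\mathrm da)-\frac\lambda d\,\mathrm{KL}(\nu'\|\nu)\Big\}.$$

The maximizer is $\nu_u(\mathrm da)\propto e^{d\bar F_a(u)/\lambda}\nu(\mathrm da)$. The function $h$ is $k\Delta/\sqrt d$-Lipschitz, since it is a supremum of such functions.

The choice $\nu'=\mathrm{law}(A_0\mid X_0=u)$ shows that $\mu(h)\ge v-\lambda\delta$. Thus

$$\mathbb E\,h(X)\ge v-\lambda\delta-k\Delta w.\tag{10}$$

**(iv) The witness is small on the output.** Draw $A\sim\nu_X$, conditionally independently of $G$ given $X$. Put $r=\mathbb E\,\mathrm{KL}(\nu_X\|\nu)/d$. Then

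$$I(A;G)\le I(A;X)\le rd.$$

Apply Talagrand's inequality conditionally on $A$. It gives a standard Gaussian $G'$, independent of $A$, with $\mathbb E\|G-G'\|^2\le2rd$. Since $\mathbb E[A_SL_S(G')]=0$, Lemma 1 gives

$$\mathbb E_S\,\mathbb E[A_SL_S(G)]\le C\varepsilon^{-k}\sqrt r.$$

Now use (8), followed by (9) with $f(u)=\int a_S\,\nu_u(\mathrm da)$:

$$\mathbb E\,\bar F_A(X)=\mathbb E_S\,\mathbb E[A_SP_S^\mu(X)]\le Cw+C\varepsilon^{-k}\sqrt r.$$

Consequently,

$$\mathbb E\,h(X)=\mathbb E\,\bar F_A(X)-\lambda r\le Cw+C\varepsilon^{-2k}/\lambda.$$

Combine this with (10) and take $\lambda=\varepsilon^{-k}\delta^{-1/2}$. We obtain $v\le Cw+C\varepsilon^{-k}\sqrt\delta$. Taking the supremum over $U$ proves the theorem. ∎

## D Full Proof of Theorem 4

### D.1 Parts (a) and (b)

Attach independent Brownian motions $\beta_v$ to the sites, independently of $X$. Put $Z_v(s)=sX_v+\beta_v(s)$. Let $\mathcal F_s$ be generated by all these paths up to time $s$, and let $\mathcal F_{0+}=\bigcap_{s>0}\mathcal F_s$. We work modulo null sets.

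With $s=\varepsilon^2$, the matched start is $Z_{\Lambda_n}(s)/\varepsilon$. The Brownian bridges on $[0,s]$ are independent of $(X,Z(s))$, so

$$g_s:=\mathbb E[f_0\mid\mathcal F_s]=\mathbb E[f_0\mid Z(s)].$$

**(i) Infinite volume.** Let $Q_r=[-r,r]^D\cap\mathbb Z^D$. If $v+Q_r\subseteq\Lambda_n$, the projection property of conditional expectation gives

$$\|q_n^Y(f_v)-g_s\circ\tau_v\|_2\le\big\|\mathbb E[f_0\mid Z_{Q_r}(s)]-g_s\big\|_2.$$

The right side tends to zero with $r$, by martingale convergence. For fixed $r$, the fraction of excluded positions $v$ tends to zero with $n$. Hence

$$\mathbb E_v\,\mathbb E\,|q_n^Y(f_v)-g_s\circ\tau_v|\longrightarrow0.\tag{11}$$

**(ii) $\mathcal F_{0+}\subseteq\sigma(X)$.** Let $F$ be a bounded function of $X$ and of the Brownian increments after some time $s_0>0$. For $s\le s_0$,

$$\mathbb E[F\mid X,\beta|_{[0,s]}]=\mathbb E[F\mid X].$$

Such functions are dense in $L^2$. For every $F\in L^2$, the left side therefore converges to $\mathbb E[F\mid X]$ as $s\downarrow0$. If $F$ is $\mathcal F_{0+}$-measurable, the left side equals $F$.

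**(iii) $\mathcal F_{0+}\subseteq\Pi$.** Let $E\in\mathcal F_{0+}$ and $\xi=(1_E\circ\tau_v)_{v\in\Lambda_n}$. Fix $s>0$ and $\theta\in(0,1/2)$.

For some $r$, the indicator $1_E$ can be predicted with error probability at most $\theta$ from $X_{Q_r}$, by (ii). It can also be so predicted from the paths $Z_{Q_r}|_{[0,s]}$. Let $X^+,Z^+$ denote these data on $\Lambda^+=\Lambda_n+Q_r$. Fano's inequality at each site gives

$$H(\xi)\le I(X^+;Z^+)+H(\xi\mid X^+)+H(\xi\mid Z^+)\le\frac s2|\Lambda^+|+2h_2(\theta)n^D,$$

where $h_2$ is the binary entropy. Divide by $n^D$, let $n\to\infty$, and then let $s,\theta\downarrow0$. Thus $E\in\Pi$.

**(iv) Identification of the limit.** Let $E\in\Pi$, and let $U$ list the values $1_E\circ\tau_v$ over the patch positions. Then $I(X_{\Lambda_n};U)\le H(U)=o(n^D)$.

Apply Lemma 2 to $p=\mathrm{law}(X_{\Lambda_n}\mid U)$, use the test with coefficients $U$, and average. This gives

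$$\mathbb E_v\,\mathbb E\big[(1_E\circ\tau_v)(q_n^Y(f_v)-f_v)\big]\longrightarrow0.$$

By (11) and stationarity, $\mathbb E[1_Eg_s]=\mathbb E[1_Ef_0]$ for every $s\in(0,1]$.

By reverse martingale convergence, $g_s\to\mathbb E[f_0\mid\mathcal F_{0+}]$ in $L^1$. This limit is $\Pi$-measurable by (iii), and it has the same integral as $f_0$ over each $E\in\Pi$. It therefore equals $\mathbb E[f_0\mid\Pi]$. Together with (11), this proves the displayed limit in (a).

The monomials and constants span a dense subspace of $L^2(\sigma(X))$. Their conditional expectations are thus all constant exactly when $\Pi$ is trivial. This completes (a).

**(v) The error floor.** If $\Pi$ is nontrivial, choose a patch with

$$\gamma=\mathbb E\,\big|\mathbb E[f_0\mid\Pi]-\mathbb Ef_0\big|>0.$$

Let $U$ list the signs of $\mathbb E[f_v\mid\Pi]-\mathbb Ef_0$. It has entropy $o(n^D)$. Using these signs as a test gives $\mathcal C^{\mathsf M}_{q_n}(\delta)\ge\gamma$ for every $\delta>0$ and all large $n$. Theorem 3 now proves (b), with $c_X=c\gamma$. ∎

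### D.2 Part (c)

By Theorem 2, it suffices to show that $\operatorname{Lim}\mathcal C^{\mathsf W}_q=0$ exactly for factors of i.i.d. This is the classical extremality criterion, and we include the argument in the form needed here.

We use two facts from Ornstein and Weiss [1987]. First, for each $n$, some factor of i.i.d. selects disjoint translates of $\Lambda_n$ that cover all but an arbitrarily small fraction of the sites. Second, factors of i.i.d. on a fixed finite alphabet are closed in Ornstein's distance $\bar d$, the limiting per-site Hamming transport distance.

**Factors of i.i.d. satisfy the criterion.** Let $X$ be a factor of the i.i.d. field $\zeta$. Given $\theta>0$, choose a factor $X'$ of finite radius $r$, with values in $[-1,1]$ and $\|X_0-X_0'\|_2\le\theta$.

Let $I(X_{\Lambda_n};U)\le\delta d$, and take $U$ conditionally independent of $\zeta$ given $X_{\Lambda_n}$. Then $I(\zeta_{\Lambda^+};U)\le\delta d$. For large $n$, Marton's inequality couples the conditional and unconditional laws of $\zeta_{\Lambda^+}$ with at most $d\sqrt\delta$ disagreements on average. Each disagreement affects at most $|Q_r|$ coordinates of $X'$. Hence

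$$\mathcal C^{\mathsf W}_{q_n}(\delta)\le2\theta+2\big(|Q_r|\sqrt\delta\big)^{1/2}.$$

Let $\delta\downarrow0$ and then $\theta\downarrow0$.

**The criterion implies a factor of i.i.d.** Let $g$ be the smallest gap in the alphabet and $h$ the entropy rate. Normalized Hamming transport is at most $\mathsf W/g$. Given $\theta>0$, choose $\delta\le\theta^2$ and $n$ such that

$$\mathcal C^{\mathsf W}_{q_n}(\sqrt\delta)\le g\theta,\qquad H(q_n)\le(h+\delta)n^D.$$

Independently of $X$, select tiles as above, covering a fraction at least $1-\theta$. Fill them with independent samples of $q_n$, and fill the remaining sites with a fixed symbol. The resulting field $X'$ is a factor of i.i.d.

Condition on the tiling, and list the tiles $\Gamma_1,\dots,\Gamma_m$ inside a large box. The lexicographic chain rule gives $H(X_F)\ge h|F|$ for every finite set $F$. Therefore

$$\sum_jI(X_{\Gamma_j};X_{\Gamma_1},\dots,X_{\Gamma_{j-1}})=mH(q_n)-H(X_{\cup_j\Gamma_j})\le\delta mn^D.$$

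At most a fraction $\sqrt\delta\le\theta$ of the terms exceed $\sqrt\delta\,n^D$. Successively couple each conditional tile law optimally with $q_n$. The expected fraction of disagreements within the tiles is at most $2\theta$, so $\bar d(X,X')\le3\theta$. Closedness in $\bar d$ completes the proof. ∎

## E Instances

### E.1 Proof of Proposition 1

**(i)** Let $q$ be uniform on a binary linear code, written in signs, whose distance and dual distance both exceed $\alpha d$. Random linear codes of rate $1/2$ have this property for some absolute $\alpha>0$.

Under the uniform law on $\{\pm1\}^d$, the bounded-differences inequality gives $\|F-\mathbb EF\|_\ell\le C\sqrt{\ell/d}$ for every test. For even $\ell\le\alpha d/k$, this moment is the same under $q$. Markov's inequality, with $\ell$ a small multiple of $r^2d$, gives (3).

For the matched pair, $\langle Y,X\rangle\sim\mathcal N(\varepsilon d,d)$. For an independent $X'\sim q$, the variable $\langle Y,X'\rangle$ has mean zero and variance at most $2d$. Hence $\mathbb E\,\mathrm{TV}(q^Y,q)\to1$ at every fixed $\varepsilon$. The minimum distance gives $\mathsf W\ge2\sqrt\alpha\,\mathrm{TV}$, so matched starts are not forgotten.

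**(ii)** We hide one bit in a coset, as in Wyner [1975]. Take $4$-regular graphs with $d$ edges and girth at least $\alpha\log d$ [Erdős and Sachs, 1963]. Let $p_0$ be the law of $(\sigma_v\sigma_w)_{vw}$ for independent uniform vertex signs $\sigma$.

Its support has at most $2^{d/2}$ points. By counting, some sign vector $J$ lies at Hamming distance at least $d/10$ from that support. Let $p_1$ be the law of $(J_{vw}\sigma_v\sigma_w)_{vw}$, and put $q=(p_0+p_1)/2$. The mixture label $b$ is one bit, and $\mathsf W(p_b,q)\ge1/\sqrt{10}$. Thus $\operatorname{Lim}\mathcal C^{\mathsf W}_q>0$.

The matched start can be simulated after revealing each edge sign independently with probability $\mathrm{TV}(\mathcal N(\varepsilon,1),\mathcal N(-\varepsilon,1))\le\varepsilon$. The revealed edges contain a cycle with probability at most $d\sum_{\ell\ge\alpha\log d}(3\varepsilon)^\ell$, which tends to zero for small $\varepsilon$. On a forest, the revealed signs are uniform under both $p_0$ and $p_1$. The posterior of $b$ therefore tends to the uniform law in expected total variation.

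Also $I(\sigma;Y\mid b)\le\varepsilon^2d/2$. Given $b$, Marton's inequality couples the posterior and prior vertex signs with at most $\varepsilon d/2$ disagreements on average. Each affects four edges. Hence $\mathbb E\,\mathsf W(q^Y,q)\le3\sqrt\varepsilon+o(1)$. ∎

### E.2 Proof of Proposition 2

Draw independent uniform signs $U_1,\dots,U_R$. For each $r$, draw $N$ independent blocks of $k$ signs, each uniform subject to having product $U_r$. Let the design be a uniformly chosen block. The summary $U$ has entropy $R\log2$ and moves every block moment from $0$ to $\pm1$. Thus $\mathcal C^{\mathsf M}_q(R/d)\ge1$.

Under $q^y$, the $R$ groups remain independent. The posterior mean of $U_r$ is

$$\tanh\Big(\sum_b\operatorname{artanh}\theta_b\Big),\qquad\theta_b=\prod_{i\in b}\tanh(\varepsilon y_i),$$

where the sum runs over the blocks of group $r$.

Convexity of $\operatorname{artanh}$ on $[0,1)$ gives $|\operatorname{artanh}\theta_b|\le\prod_{i\in b}|\varepsilon y_i|$. Under white noise the summands are independent and symmetric. The expected absolute posterior mean is therefore at most $\sqrt N(2\varepsilon^2)^{k/2}$.

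Given $U$, the blocks are independent, and the tilt changes block $b$ by at most $2\varepsilon\sum_{i\in b}|y_i|$ in total variation. Couple the signs $U_r$ first and the blocks afterwards. Each coordinate then disagrees with probability at most $C(\varepsilon^k\sqrt N+\varepsilon)$. Jensen's inequality and $N\le d/R$ give the claim. ∎

### E.3 The planar Ising model

Consider the zero-field nearest-neighbor ferromagnet on $\mathbb Z^2$.

**At and above the critical temperature**, the Gibbs measure is unique. Fix a patch design, and condition on the spins along a grid of spacing $\ell$. The cells are then independent. By uniqueness, patch means at distance at least $\sqrt\ell$ from the grid are within $o_\ell(1)$ of their unconditional values, uniformly in the conditioning. The other patches form a fraction $o_\ell(1)$. Hoeffding's inequality over the cells gives (3), so the model is forgetful.

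**Below the critical temperature**, take $k=1$. The plus phase $q^+$ is a factor of i.i.d. [Adams, 1992], so $\operatorname{Lim}\mathcal C^{\mathsf M}_{q^+}=0$ by Appendix D.2 and (2). Changing the boundary condition changes probabilities in $\Lambda_n$ by a factor of at most $e^{O(n)}$. Thus $\mathrm{KL}(q_n^-\|q_n^+)=O(n)=o(d)$, whereas $\mathsf M(q_n^-,q_n^+)$ is twice the spontaneous magnetization. The plus phase is therefore steerable.

In the mixture $(q^++q^-)/2$, the one-bit phase label moves every coordinate mean by the spontaneous magnetization. The mixture is therefore persistent.
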